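\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}
\setcitestyle{authoryear,round}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\adv}{\mathrm{adv}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\tO}{\widetilde O}
\newcommand{\pmo}{\{\pm1\}}

\title{One Training Task Suffices:\\ From Average-Case Loss to Fixed-Truth Variable Selection\\ under Covariate Overlap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

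\begin{abstract}
A pretrained variable selector is validated only on average over simulated tasks, and \citet{luo} showed that a small average loss need not make it correct at a fixed truth. We prove that the average does control the worst case once the data are randomized before the network sees them. The meta-prior can consist of one regression function, a weak product of $k$ independent signs among $p$, with $k$ fixed. Suppose that a network of any architecture, given $O(\log p)$ rows of this task, improves on the trivial log loss by a constant fraction. Then $\mathrm{polylog}(p)$ forward passes recover the active set from $O(\log p)$ rows for every response law that depends on at most $k$ variables, provided the training signal is below a positive constant determined by that law and by the covariate overlap. The work outside the network is nearly linear in $p$. We assume that the conditional laws of the covariates are available and that the active variables satisfy an overlap condition; the dependence is otherwise arbitrary. False selections are controlled in finite samples for every network. For bounded responses and binary covariates with conditional probabilities bounded away from 0 and 1, exact recovery is possible even when the covariate law is unknown, because the network's own failures can be used to learn it well enough. This costs $\tO(p^2)$ unlabelled rows, $\tO(p^3)$ passes per analysis, and a one-time calibration of $\tO(p^5)$ passes for a random active set or $\tO(p^5+p^{k+2})$ for all active sets. These results extend the reduction from juntas to noisy parities from the uniform distribution to dependent designs.
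\end{abstract}

\section{Introduction}\label{sec:intro}

When a response depends on $k$ of $p$ covariates in an unknown nonlinear way, the obvious way to find them is to examine about $p^k$ subsets. Amortized selectors replace this search by a network that is trained once on simulated data sets and then returns inclusion probabilities in a forward pass \citep{luo,melikechi,zhu}. What training measures is an average over the simulator. The user, however, holds data from one response law and one covariate distribution, and the simulator may never have produced either.

\citet{luo}, who introduced the selector SelectPFN, made this gap precise. Knockoffs protect any network against false discoveries, but power meets two obstacles. First, even the exact posterior can miss a variable when the meta-prior gives no weight to the way in which it acts. Second, a network can be very close to the posterior on average and still be wrong on nearly every data set from a given truth. That paper concludes that the meta-prior should be broad and that accuracy at a fixed truth has to come from the architecture. It leaves such accuracy as its main open problem.

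We show that both obstacles to power can be removed by changing what the network is shown. From the user's data we build a short list of randomized tables. For each active variable, one table on the list is likely to look like a training task whose answer includes that variable. The network has almost no way to recognize the truth behind this table, so it must do about as well there as it does on average. The training task is the same for every truth and every design.

The construction has three steps. We turn the dependent covariates into exactly independent signs while retaining an interaction of the active ones with the response. The inactive signs still carry information about the response, so we show the network only a small random fraction of them at a time. Finally, random sign changes erase everything except one interaction, and added noise brings its strength down to the level used in training. These steps take time nearly linear in $p$, so the search itself is done by the network.

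\paragraph{Contributions.}
\begin{enumerate}
\item \emph{Transfer to a fixed truth.} If the conditional laws of the covariates are available and the active variables satisfy an overlap condition, a nontrivial loss on one sufficiently weak training task implies exact recovery for every response law with at most $k$ active variables (Theorem~\ref{thm:main}). No smoothness, additive noise or eigenvalue condition is needed.
\item \emph{Finite-sample guarantees.} Given those conditional laws, the same procedure controls the familywise error rate for every network and every response law. Its power bound does not require sparsity (Theorem~\ref{thm:finite}).
\item \emph{Unknown designs.} For nondegenerate binary covariates and bounded responses, unlabelled rows can replace knowledge of the covariate law, at a polynomial cost in forward passes (Theorem~\ref{thm:unknown}). The law need not belong to any learnable family.
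\end{enumerate}

Section~\ref{sec:related} discusses earlier work, Section~\ref{sec:method} gives the procedure, and Section~\ref{sec:theory} states the results. Section~\ref{sec:discussion} lists their limitations. The proofs are in Appendix~\ref{app:proofs}.

\section{Related work}\label{sec:related}

\subsection{Guarantees for amortized inference}
Prior-data fitted networks \citep{muller} minimize a prior-averaged loss. Their frequentist behaviour has been studied for prediction by \citet{nagler} and for treatment effects by \citet{melnychuk}, and \citet{hulskamp} find that amortization error persists in settings that are rare under the prior. For selection, the model-X framework \citep{candes} gives error control with any statistic, and \citet{luo} applies it to a pretrained network. That argument leaves power unconstrained. We use knowledge of the covariate law to obtain power as well.

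\subsection{Reductions from the worst case to the average case}
Randomizing an input to correct a program that is usually right is the self-correction of \citet{blr}. The closest result to ours is due to \citet{fgkp}: under the \emph{uniform} distribution on the cube, learning juntas reduces to learning sparse parities with random noise. Our sign changes are a version of their method for isolating one Fourier coefficient, combined with colour coding \citep{ayz}. Their argument starts from inactive coordinates that are independent of the active ones and of the response. Producing such coordinates from a dependent design is the problem we solve. To our knowledge, no reduction of this kind was available for general dependent designs, known or unknown.

For product designs, \citet{joshi} determine the statistical-query complexity of support recovery, which is of order $p^k$ for a noisy parity. Efficient algorithms are known when the design is randomly perturbed \citep{kst,cornacchia,ck}, and for prediction in linear models with a random support \citep{cms}. Those results make the instance easier by assumption. Ours keep the hard instances and reduce all of them to one.

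\subsection{Sources of the techniques}
Our scores are clipped inverse-probability weights, and their analysis follows the g-formula of \citet{robins}. One step of Lemma~\ref{lem:search} is a variance-drop inequality of the type in \citet{madiman}. For unknown designs we turn a distinguisher into next-coordinate predictors \citep{yao} and use them to improve a model, as in \citet{ttv}, \citet{hebert} and \citet{alvarez}. The difficulty here is that our distinguisher needs the response, while the model may use only earlier covariates. Lemma~\ref{lem:search} removes the response from it.

\section{Method}\label{sec:method}

\subsection{Problem setup}
Rows are independent copies of $(X,Y)\in\mathbb R^p\times\mathbb R$. Variable $j$ is \emph{null} if $Y$ is independent of $X_j$ given $X_{-j}$. A sparse truth has an active set $S$ and a \emph{link} $M$, a Markov kernel such that $Y\mid X\sim M(\cdot\mid X_S)$. Fix a reference probability measure $\nu$ on $\mathbb R$. An argument $j$ of $M$ is \emph{essential} if $M$ is not $\nu^S$-almost everywhere equal to a kernel that ignores $x_j$. We write $[p]=\{1,\dots,p\}$ and $\chi_V(x)=\prod_{j\in V}x_j$.

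\begin{assumption}[Access to the design]\label{ass:access}
For every $j$ and every $A\subseteq[p]\setminus\{j\}$, we can sample from the law of $X_j$ given $X_A$, tell whether it has a density with respect to $\nu$, and if so evaluate that density $p_j(x\mid X_A)$. Each such query counts as one operation.
\end{assumption}

\begin{assumption}[Overlap]\label{ass:overlap}
For every $j\in S$ the density $p_j(\cdot\mid X_{-j})$ exists, and for all $\delta>0$
\[
\E\int\big(1-p_j(x\mid X_{-j})/\delta\big)_+\,\nu(dx)\le\epsilon(\delta),
\]
where the \emph{modulus} $\epsilon$ is a fixed function with $\epsilon(\delta)\to0$ as $\delta\to0$.
\end{assumption}

Overlap says that the other columns do not pin down an active variable. A standardized Gaussian design with $\Var(X_j\mid X_{-j})\ge v>0$ for $j\in S$ satisfies it with $\nu=N(0,1)$ and a modulus depending only on $v$. Indeed, the density is bounded below when $x$ and the conditional mean are bounded, and that mean has variance at most 1. The inactive columns may be exactly collinear.

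\subsection{Meta-prior}
The training task $\cT(k,m,n,\theta)$ has $m\ge2k$ columns, $n$ rows and signal $\theta\in(0,1]$. Draw a uniform $k$-subset $S^*$ of $[m]$. In each row, independently, draw $x$ uniformly from $\pmo^m$ and set
\[
y=e\,\chi_{S^*}(x),\qquad e\in\pmo\text{ independent of }x,\quad \E e=\theta .
\]
A \emph{selector} $\cA$ is any possibly randomized map from tables to subsets of $[m]$. It \emph{solves} the task if it returns $S^*$ with probability at least $\frac12$. A \emph{network} is any map $q$ from tables to $(0,1)^m$. Its \emph{gain} is
\[
g=m\,\Ent(k/m)-\E\Big[-\sum_{j\in S^*}\log q_j-\sum_{j\notin S^*}\log(1-q_j)\Big],
\]
where $\Ent$ is the Bernoulli entropy. Thus $g$ is the amount by which the training loss, summed over variables, improves on the constant answer $q_j=k/m$. It can be estimated from simulated tasks without computing a posterior.

A large gain is attainable with few rows. If $n\ge8(k+2)\theta^{-2}\log m$, Hoeffding's inequality shows that the $k$-set most correlated with $y$ is $S^*$ except with probability $m^{-2}$. By Fano's inequality the exact posterior then has gain $(1+o(1))k\log m$.

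\subsection{From dependent covariates to independent signs}\label{sec:probe}
A \emph{probe} consists of an ordering of $[p]$, a number $\delta\in(0,1]$, and functions $\varphi,g_1,\dots,g_p:\mathbb R\to[-1,1]$ with $\int g_j\,d\nu=0$. Let $X_{<j}$ denote the columns that precede $j$ in the ordering. Put
\[
w_j(x)=g_j(x)\min\{1,\ \delta/p_j(x\mid X_{<j})\},
\]
with $w_j=0$ if there is no density. For each row, draw $\tilde X_j$ from the law of $X_j$ given $X_{<j}$, independently over $j$ given the row, and form the \emph{score}
\[
s_j=\tfrac12\big(w_j(X_j)-w_j(\tilde X_j)\big)\in[-1,1].
\]
Then draw conditionally independent signs $b_j$ with mean $s_j$, and a sign $Z$ with mean $\varphi(Y)$.

Each score has mean zero given the earlier columns and scores. Hence $\E\chi_V(b)=0$ for every nonempty $V$, and \emph{$b$ is exactly uniform on $\pmo^p$}. The \emph{signal} of a nonempty set $V$ is
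\[
\theta_V=\E[Z\chi_V(b)]=\E\Big[\varphi(Y)\prod_{j\in V}s_j\Big].
\]
Let $\theta_V^*$ be the same quantity after the last element of $V$ has been moved to the end of the ordering. This changes only that element's factor in the product.

Probes are drawn at random. Under the \emph{default law} the ordering is uniform, $\varphi(y)=\ind\{y\le t_0\}$ and $g_j(x)=\ind\{x\le t_j\}-\nu((-\infty,t_j])$. The thresholds $t_0,\dots,t_p$ come from a fixed law that charges every rational, $1/\delta$ comes from a fixed law that charges every positive integer, and all choices are independent.

\subsection{Inference}
Algorithm~\ref{alg:search} builds the tables shown to a selector $\cA$ for $\cT(k,m,n,\theta)$. Set
\begin{equation}\label{eq:constants}
\gamma=2^{-k-10}n^{-2},\qquad T=\lceil k/\gamma+32kp/m\rceil,\qquad Q=9nT^k .
\end{equation}
The algorithm makes at most $Q$ calls. When $m=p$ and $k$ is fixed, $Q=O(n^{2k+1})$.

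\begin{algorithm}[ht]
\caption{Search}\label{alg:search}
\begin{algorithmic}[1]
\Require $n$ rows $(Z,b)\in\pmo\times\pmo^p$
\State assign the $p$ columns independently and uniformly to $T$ buckets
\For{each set $C$ of $\ell\in[k]$ buckets and each $u\in\{i/(4n):i\in\mathbb Z,\ |i|\le4n\}$}
\State keep the columns in $C$; skip this case if there are more than $m-k+\ell$
\State fill up to $m$ columns with fresh uniform signs, and mark $k-\ell$ of the fillers
\State in each row draw independent uniform signs $r_c$, $c\in C$, and a sign $\xi$ with mean $u$
\State multiply the entries in bucket $c$ by $r_c$
\State take as response $Z\xi\prod_{c\in C}r_c$ times the product of the marked entries
\State permute the columns uniformly, call $\cA$, and undo the permutation
\State record the set of kept columns in its answer, if that set has between $1$ and $k$ elements
\EndFor
\end{algorithmic}
\end{algorithm}

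\begin{algorithm}[ht]
\caption{Self-corrected selection}\label{alg:select}
\begin{algorithmic}[1]
\Require number of trials $R$, level $\alpha$, a probe law
\For{$R$ independent trials}
\State draw a probe, convert $n$ fresh rows to signs $(Z,b)$, and run Algorithm~\ref{alg:search}
\EndFor
\State take $n'=\lceil8\theta^{-2}\log(2RQ/\alpha)\rceil$ further rows
\For{each recorded set $V$, with the probe of its trial}
\State estimate $\theta_V^*$ by the average over these rows
\State if the estimate is at least $\theta/2$ in absolute value, put the last element of $V$ in $\hat S$
\EndFor
\State \Return $\hat S$
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:select} repeats the search and checks what it finds. It uses $Rn+n'$ rows and at most $RQ$ calls. Most tables are unlike the training task, and nothing is assumed about the answers to those.

\section{Theory}\label{sec:theory}

The argument has four parts.
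\begin{itemize}
\item Section~\ref{sec:gain}: any positive gain can be amplified into a selector that solves the training task.
\item Section~\ref{sec:transfer}: such a selector finds every variable that has a signal.
\item Section~\ref{sec:visible}: under overlap, every essential variable has a signal that does not decay with $p$.
\item Section~\ref{sec:unknown}: for nondegenerate binary designs, the conditional laws can be replaced by a model learned from the selector.
\end{itemize}

\paragraph{Status of the assumptions.}
The only hypothesis on the network is its gain on one task. Assumption~\ref{ass:access} is a model-X assumption and is dropped in Section~\ref{sec:unknown}. Overlap is used for power and not for error control. All asymptotic statements hold $k$ fixed.

\subsection{A small gain in the training loss is enough}\label{sec:gain}

The \emph{$L$-fold vote} of a network splits $Ln$ rows into $L$ tables. It evaluates $q$ on each, after an independent uniform permutation of the columns that is then undone. It returns the $k$ columns with the largest average of $\max\{\log(mq_j/k),-1\}$.

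\begin{proposition}[Amplification]\label{prop:vote}
Let $q$ have gain $g>0$ on $\cT(k,m,n,\theta)$. Its $L$-fold vote solves $\cT(k,m,Ln,\theta)$ in each of the following cases.
\begin{enumerate}
\item[(a)] $L\ge2k^2g^{-2}(1+\log m)^2\log(2m)$.
\item[(b)] $g\ge ck\log m$ with $c\in(0,1]$, $L\ge8c^{-2}\log(4k)$, and $m$ is large enough in terms of $c$.
\end{enumerate}
\end{proposition}

\subsection{Accuracy on one task gives power at a fixed truth}\label{sec:transfer}

Although $b$ is uniform, its coordinates outside $V$ need not be independent of $(Z,b_V)$. A selector could use this dependence to recognize the truth and fail on it. The next lemma shows that bucketing prevents this. For later use we allow $b$ to be non-uniform. The \emph{advantage} of a function $G:\pmo^p\to[-1,1]$ is $\adv(G)=\E G(b)-\E G(\zeta)$, where $\zeta$ is uniform on $\pmo^p$.

\begin{lemma}[Reduction to the training task]\label{lem:search}
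Let $\cA$ solve $\cT(k,m,n,\theta)$, and let the rows be independent copies of an arbitrary pair $(Z,b)$. For each $V$ with $1\le|V|\le k$ and each grid value $u$, there is a random function $G_{V,u}:\pmo^p\to[-1,1]$ with the following properties.
\begin{enumerate}
\item[(i)] It is generated from $n-1$ copies of $(Z,b)$ and independent coins, and is evaluated with four calls to $\cA$.
\item[(ii)] If $|\E Z\chi_V(b)|\ge\theta$ and $\E\,\adv(G_{V,u})\le\gamma$ for every $u$, then Algorithm~\ref{alg:search} records $V$ with probability at least $\frac14$.
\end{enumerate}
\end{lemma}

For uniform $b$ every advantage is zero. Call variable $j$ \emph{$(\theta,\beta)$-visible} if, with probability at least $\beta$ over the probe, some set $V$ with $|V|\le k$ and last element $j$ has $|\theta_V|\ge\theta$ and $|\theta^*_V|\ge\theta$.

\begin{theorem}[Finite-sample error control and power]\label{thm:finite}
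Let Assumption~\ref{ass:access} hold, and let the law of $Y$ given $X$ be arbitrary.
\begin{enumerate}
\item[(i)] For every selector, Algorithm~\ref{alg:select} selects a null variable with probability at most $\alpha$.
\item[(ii)] Let $\cA$ solve $\cT(k,m,n,\theta)$, and let $J$ be a set of $(\theta,\beta)$-visible variables. With probability at least $1-\alpha-|J|e^{-R\beta/4}$, the set $\hat S$ contains $J$ and no null variable.
\end{enumerate}
\end{theorem}

Here $k$ bounds the order of an interaction, and the number of active variables is unrestricted. The theorem also allows $m<p$, so it applies to a network pretrained on narrower tables, with $Q=O(n(n^2+p/m)^k)$.

\subsection{Under overlap every essential variable is visible}\label{sec:visible}

It remains to rule out cancellation between the direct effect of a variable and its effects through other columns. For a bounded response put $f=\E[Y\mid X]$ and, following \citet{luo}, $\kappa_j^2=\E\Var(f\mid X_{-j})$. Define
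\[
c_0=c_0(k,\delta)=\tfrac13(1+\delta^{-k})^{-2^k}.
\]

\begin{proposition}[Visibility]\label{prop:visible}
Consider a sparse truth with $|S|\le k$.
\begin{enumerate}
\item[(a)] Under Assumption~\ref{ass:overlap} and the default probe law, every essential variable is $(\theta_0,\beta)$-visible. The constants $\theta_0,\beta>0$ depend only on $k,\nu,\epsilon$ and $M$.
\item[(b)] Let $X\in\pmo^p$, $|Y|\le1$, and $|\E[X_j\mid X_{-j}]|\le1-\delta$ for $j\in S$. Take $\nu$ uniform on $\pmo$, a uniform ordering, this $\delta$, $\varphi(y)=y$ and $g_j(x)=x$. Then every $j\in S$ is $(2^{-k}c_0\kappa_j,\,1/k)$-visible.
\end{enumerate}
\end{proposition}

Combining the three parts gives the main result.

\begin{theorem}[The training loss certifies exact recovery]\label{thm:main}
Fix $k$, $\nu$, a modulus $\epsilon$, a level $\alpha$, and a link $M$ with at most $k$ arguments, all essential. There are $\theta_0>0$ and $R_0$, depending only on these, such that the following holds for all $\theta\le\theta_0$, $R\ge R_0$, $p\ge2k$ and $n$.

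Let $q$ be any network with gain $g>0$ on $\cT(k,p,n,\theta)$. Run Algorithm~\ref{alg:select} with the default probe law and the $L$-fold vote of Proposition~\ref{prop:vote}, with $Ln$ in place of $n$. Then
\[
\mathbb P(\hat S=S)\ge1-2\alpha
\]
for every placement of $S$ and every design satisfying Assumptions~\ref{ass:access} and~\ref{ass:overlap}.

If $\theta$ and $R$ are fixed, $n=O(\log p)$ and $g\ge c\log p$ for a constant $c>0$, then $L$ can be constant. The procedure then uses $O(\log p)$ rows, $O(\log^{2k+1}p)$ forward passes and $p\,\mathrm{polylog}(p)$ other operations. If only $g\ge1/\mathrm{polylog}(p)$, the numbers of rows and passes remain polylogarithmic.
\end{theorem}

The procedure depends on the truth only through $\theta$ and $R$. Given networks trained at signals $\theta\to0$, letting $R\to\infty$ and $\alpha\to0$ yields one sequence of selectors that is consistent for every such link. It therefore agrees with the median probability model of any selection-consistent posterior. This is the sign version of uniform amortization in \citet{luo}, obtained for the self-corrected selector. It does not contradict the negative result there, which concerns one pass on the original table.

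In the binary setting of Proposition~\ref{prop:visible}(b), with the probe law given there, the conclusion is uniform over links with $\min_{j\in S}\kappa_j\ge\kappa$. One may take $\theta_0=2^{-k}c_0\kappa$ and $R_0=\lceil4k\log(k/\alpha)\rceil$. A network with gain of order $\log p$ at $n=O(\theta_0^{-2}\log p)$ then gives exact recovery from $O(\kappa^{-2}\log(p/\kappa))$ rows.

\begin{remark}[Gaussian training tasks]\label{rem:gauss}
The network may instead be trained on independent standard Gaussian covariates and $y=a\prod_{j\in S^*}\mathrm{sign}(x_j)+N(0,1)$, with $a=\theta/(1+\sqrt{2\log(8n)})$. A selector that succeeds there with probability $\frac34$ yields one that solves $\cT(k,m,n,\theta)$; see Appendix~\ref{app:gauss}. For $k=2$ this is a weak-signal version of one of the interaction-only functions of \citet{luo}.
\end{remark}

\subsection{The selector can teach us an unknown design}\label{sec:unknown}

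If the scores are computed from a wrong model, $b$ is not uniform and the search may fail. By Lemma~\ref{lem:search}, a failure on a simulated truth produces a function of $b$ alone that has positive advantage. Such a function tells us how to improve the model, and this can happen only polynomially often. The final model may be far from the true covariate law, but the selector can no longer exploit the difference.

Below, $\tO$ hides constants depending on $k,\delta,\alpha$, and factors polynomial in $n$, $1/\theta$ and $\log p$ whose degree depends only on $k$.

\begin{theorem}[Unknown design]\label{thm:unknown}
Let $X\in\pmo^p$ satisfy $|\E[X_j\mid X_{-j}]|\le1-\delta$ for every $j$. Let $|Y|\le1$ and $\E[Y\mid X]=f(X_S)$, where $|S|\le k$ and $\kappa_j\ge\kappa$ for $j\in S$. Let $\cA$ solve $\cT(k,p,n,\theta)$ with $\theta\le c_0\kappa$.

There is a two-phase procedure that is given $\cA$ and these numerical parameters, but not the law of $X$. Its calibration phase uses $\tO(p^2)$ unlabelled rows. Its selection phase uses $O(n+\kappa^{-4}\log(2n))$ labelled rows and $\tO(p^3)$ calls to $\cA$. It returns $S$ with probability at least $1-\alpha$ in either of two settings.
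\begin{enumerate}
\item[(a)] $S$ and $f$ are arbitrary, and calibration makes $\tO(p^5+p^{k+2})$ calls.
\item[(b)] $S$ is drawn independently of the covariates from a law $\Lambda$ that the procedure can sample, $f$ is chosen arbitrarily as a function of $S$, and calibration makes $\tO(p^5)$ calls.
\end{enumerate}
In each phase the other work is at most $\tO(p)$ times the stated number of calls.
\end{theorem}

In (a), the cost of order $p^{k+2}$ is paid once per design, before any response is seen. In (b), no exponent of $p$ depends on $k$.

\section{Discussion}\label{sec:discussion}

\paragraph{What a meta-prior must contain.}
For a single pass, the prior-weight law of \citet{luo} argues for giving weight to every structure of interest. With self-correction, one weak interaction of order $k$ stands in for all links with at most $k$ variables and for all designs with overlap. Conversely, the training task is itself one of those truths. A selector that recovers all of them must solve it, so the hypothesis of Theorem~\ref{thm:main} asks for no ability beyond one that universal recovery already requires.

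\paragraph{Limitations.}
\begin{itemize}
\item \emph{Training.} We do not show that gradient descent reaches a positive gain, or that a small network can. Noisy parity is believed to be hard for large $k$. The theorems say that whatever solves this one task also solves the others.
\item \emph{Constants.} The signal $\theta_0$ can be very small, and the number of calls grows exponentially with $k$. We report no experiments and claim nothing for existing pretrained weights.
\item \emph{Scope.} The guarantees concern the selected set, not the numerical calibration of inclusion probabilities. Theorem~\ref{thm:unknown} is restricted to binary covariates and lacks the network-free error control of Theorem~\ref{thm:finite}(i).
\end{itemize}

\paragraph{Extensions.}
Two questions remain open: whether the cheaper calibration of Theorem~\ref{thm:unknown}(b) can cover every active set, and whether overlap can be dropped.

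\begin{thebibliography}{99}\small
\bibitem[Alon et~al.(1995)]{ayz} Alon, N., Yuster, R. and Zwick, U. (1995). Color-coding. \emph{J. ACM} 42.
\bibitem[Alvarez-Melis et~al.(2022)]{alvarez} Alvarez-Melis, D., Garg, V. and Kalai, A. (2022). Are GANs overkill for NLP? \emph{NeurIPS}.
\bibitem[Blum et~al.(1993)]{blr} Blum, M., Luby, M. and Rubinfeld, R. (1993). Self-testing/correcting with applications to numerical problems. \emph{J. Comput. System Sci.} 47.
\bibitem[Cand\`es et~al.(2018)]{candes} Cand\`es, E., Fan, Y., Janson, L. and Lv, J. (2018). Panning for gold: `model-X' knockoffs for high dimensional controlled variable selection. \emph{J. R. Stat. Soc. B} 80.
\bibitem[Chandrasekaran and Klivans(2025)]{ck} Chandrasekaran, G. and Klivans, A. (2025). Learning juntas under Markov random fields. Preprint.
\bibitem[Chandrasekaran et~al.(2025)]{cms} Chandrasekaran, G., Meka, R. and Stavropoulos, K. (2025). Sparse linear regression is easy on random supports. arXiv:2511.06211.
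\bibitem[Cornacchia et~al.(2025)]{cornacchia} Cornacchia, E., Mikulincer, D. and Mossel, E. (2025). Low-dimensional functions are efficiently learnable under randomly biased distributions. arXiv:2502.06443.
\bibitem[Feldman et~al.(2009)]{fgkp} Feldman, V., Gopalan, P., Khot, S. and Ponnuswami, A. (2009). On agnostic learning of parities, monomials, and halfspaces. \emph{SIAM J. Comput.} 39.
\bibitem[H\'ebert-Johnson et~al.(2018)]{hebert} H\'ebert-Johnson, \'U., Kim, M., Reingold, O. and Rothblum, G. (2018). Multicalibration: calibration for the (computationally-identifiable) masses. \emph{ICML}.
\bibitem[H\"ulskamp et~al.(2026)]{hulskamp} H\"ulskamp, M., Kobialka, J., Sommer, E., Nagler, T. and R\"ugamer, D. (2026). How well do prior-data fitted networks amortize Bayesian inference? arXiv:2610.13764.
\bibitem[Joshi et~al.(2024)]{joshi} Joshi, N., Misiakiewicz, T. and Srebro, N. (2024). On the complexity of learning sparse functions with statistical and gradient queries. arXiv:2407.05622.
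\bibitem[Kalai et~al.(2009)]{kst} Kalai, A., Samorodnitsky, A. and Teng, S.-H. (2009). Learning and smoothed analysis. \emph{FOCS}.
\bibitem[Luo(2026)]{luo} Luo, B. (2026). SelectPFN: amortized Bayesian variable selection for sparse nonlinear regression with prior-data fitted networks. arXiv:2610.21950.
\bibitem[Ma and Wu(2015)]{mawu} Ma, Z. and Wu, Y. (2015). Computational barriers in minimax submatrix detection. \emph{Ann. Statist.} 43.
\bibitem[Madiman and Barron(2007)]{madiman} Madiman, M. and Barron, A. (2007). Generalized entropy power inequalities and monotonicity properties of information. \emph{IEEE Trans. Inform. Theory} 53.
\bibitem[Melikechi(2026)]{melikechi} Melikechi, O. (2026). Prior-data fitted networks for variable selection. arXiv:2611.05966.
\bibitem[Melnychuk et~al.(2026)]{melnychuk} Melnychuk, V., Balazadeh, V., Feuerriegel, S. and Krishnan, R. (2026). Frequentist consistency of prior-data fitted networks for causal inference. arXiv:2603.12037.
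\bibitem[M\"uller et~al.(2022)]{muller} M\"uller, S., Hollmann, N., Pineda Arango, S., Grabocka, J. and Hutter, F. (2022). Transformers can do Bayesian inference. \emph{ICLR}.
\bibitem[Nagler(2023)]{nagler} Nagler, T. (2023). Statistical foundations of prior-data fitted networks. \emph{ICML}.
\bibitem[Robins(1986)]{robins} Robins, J. (1986). A new approach to causal inference in mortality studies with a sustained exposure period. \emph{Math. Modelling} 7.
\bibitem[Trevisan et~al.(2009)]{ttv} Trevisan, L., Tulsiani, M. and Vadhan, S. (2009). Regularity, boosting, and efficiently simulating every high-entropy distribution. \emph{CCC}.
\bibitem[Yao(1982)]{yao} Yao, A. (1982). Theory and applications of trapdoor functions. \emph{FOCS}.
\bibitem[Zhu and Zhu(2026)]{zhu} Zhu, J. and Zhu, J. (2026). Amortized nonlinear variable selection with prior-data fitted networks. arXiv:2611.04848.
\end{thebibliography}

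\appendix
\section{Proofs}\label{app:proofs}

\subsection{Proof for Section~\ref{sec:gain}}

\begin{proof}[Proof of Proposition~\ref{prop:vote}]
Condition on $S^*$. The $L$ tables are independent. Because of the permutations, $mq_j/k$ has one law for all active $j$ and one for all inactive $j$, and neither depends on $S^*$. Let $H_1$ and $H_0$ have these laws. By $\log t\le t-1$,
\begin{equation}\label{eq:gain}
g=k\,\E\log H_1+(m-k)\,\E\log\frac{1-kH_0/m}{1-k/m}\le k\big(\E\log H_1+1-\E H_0\big).
\end{equation}
Let $\psi(t)=\max\{\log t,-1\}$. The votes $\psi(H_i)$ lie in $[-1,\log m]$.

(a) Since $\log t\le\psi(t)$ and $1-t\le-\psi(t)$, \eqref{eq:gain} gives $\E\psi(H_1)-\E\psi(H_0)\ge g/k$. The vote succeeds unless some column's average moves by at least $g/(2k)$ in the wrong direction. By Hoeffding's inequality this has probability at most $m\exp\{-Lg^2/(2k^2(1+\log m)^2)\}\le\frac12$.

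(b) Now \eqref{eq:gain} gives $\E\psi(H_1)\ge c\log m-1$ and $\E e^{\psi(H_0)}\le1+\E H_0\le2+\log m$. Let $m$ be large. By Markov's inequality, an inactive average reaches $\frac c2\log m$ with probability at most $((2+\log m)m^{-c/2})^L\le m^{-2}$. By Hoeffding's inequality, an active average falls to that level with probability at most $e^{-Lc^2/4}\le(4k)^{-2}$. The total failure probability is at most $1/m+1/16\le\frac12$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:transfer}}

\begin{proof}[Proof of Lemma~\ref{lem:search}]
Write $\ell=|V|$, $\theta_V=\E Z\chi_V(b)$ and $A=(Z,b_V)\in\pmo^{\ell+1}$. The elements of $V$ fall in distinct buckets except with probability $k^2/(2T)\le\frac1{16}$. Condition on such an assignment of $V$; by symmetry it does not matter which. Consider the call in which $C$ consists of these buckets. Let $B$ be the bucket assignment of the other columns. Each of them is kept with probability $\ell/T$.

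For (ii), take the grid value $u$ nearest to $\theta/\theta_V\in[-1,1]$, so that $|u\theta_V-\theta|\le1/(8n)$. The construction in Steps 2 and 3 makes sense for every $u$.

\emph{Step 1 (an ideal experiment).} In every row, replace the coordinates of $b$ outside $V$ by independent uniform signs. The signs $r_c$ make the table's entries $x_V$ uniform and independent of $A$. The other entries are uniform and independent of $(x_V,A)$. The response equals $Z\xi\chi_V(b)$ times the product of the $k$ entries that are marked or lie in $V$. The first factor is independent of all entries and has mean $u\theta_V$.

Unless the call is skipped, the permuted table is therefore a training task with signal $u\theta_V$. Its total variation distance from $\cT(k,m,n,\theta)$ is at most $n|u\theta_V-\theta|/2\le\frac1{16}$. By Markov's inequality the call is skipped with probability at most $kp/(T(m-k))\le\frac1{16}$. So in the ideal experiment this call records $V$ with probability at least $\frac38$.

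\emph{Step 2 (one row at a time).} Let $\Delta$ be the real probability that this call records $V$, minus the ideal one. Choose $i$ uniformly from $[n]$. Make the rows before $i$ ideal and those after $i$ real. Let $W$ collect $i$, these $n-1$ rows, and all coins of the call and of $\cA$ apart from $B$. Then $W$ and $B$ are independent.

For $z\in\pmo^p$ and $a\in\pmo^{\ell+1}$, let $D_B(z,a)\in\{0,1\}$ indicate that $V$ is recorded when row $i$ has $A=a$ and takes its coordinates outside $V$ from $z$. We suppress the dependence on $W$. Put
\[
\Psi(z,a)=\E_B\big[D_B(z,a)-\E_\zeta D_B(\zeta,a)\big].
\]
Telescoping over $i$ gives $\Delta=n\,\E\Psi(b,A)$, where the row $(b,A)$ is independent of $W$.

\emph{Step 3 (removing the response).} By Cauchy--Schwarz and positivity,
\[
(\Delta/n)^2\le\E\Psi(b,A)^2\le\sum_a\E\Psi(b,a)^2 .
\]
Draw independently $W$, two assignments $B,B'$, a uniform $a$, and uniform $\zeta',\zeta''\in\pmo^p$. Define
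\[
G_{V,u}(z)=\big(D_B(z,a)-D_B(\zeta',a)\big)\big(D_{B'}(z,a)-D_{B'}(\zeta'',a)\big).
\]
This function satisfies (i). Given $(W,a)$, its mean at $z$ is $\Psi(z,a)^2$. Hence
\begin{equation}\label{eq:delta}
\Delta^2\le n^22^{k+1}\big(\E G_{V,u}(\zeta)+\E\,\adv(G_{V,u})\big).
\end{equation}

\emph{Step 4 (few columns are kept).} Fix $(W,a)$, and let $\hat D_B(I)=\E_\zeta[D_B(\zeta,a)\chi_I(\zeta)]$. For nonempty $I$, this vanishes unless $I$ is disjoint from $V$ and all its columns are kept. That event has probability at most $k/T$. By Parseval's identity and Cauchy--Schwarz,
\[
\E_\zeta\Psi(\zeta,a)^2=\sum_{I\ne\emptyset}\big(\E_B\hat D_B(I)\big)^2\le\frac kT\,\E_B\sum_I\hat D_B(I)^2\le\frac kT\le\gamma .
\]
Thus \eqref{eq:delta} gives $\Delta^2\le n^22^{k+2}\gamma=2^{-8}$. Allowing for a collision within $V$, the set $V$ is recorded with probability at least $\frac38-\frac1{16}-\frac1{16}=\frac14$.
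\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
Condition on the trials. At most $RQ$ estimates are formed, each an average of $n'$ independent terms in $[-1,1]$. By Hoeffding's inequality, with probability at least $1-\alpha$ all of them err by less than $\theta/2$. Call this event $\mathcal E$.

(i) Let the last element $j$ of a recorded set $V$ be null. After $j$ is moved to the end, $X_j$ and $\tilde X_j$ have the same law given $X_{-j}$, $Y$ and the other scores. So $\theta_V^*=0$, and on $\mathcal E$ this set does not contribute $j$ to $\hat S$.

(ii) Given the probe, $b$ is uniform, so every advantage is zero. Let $j\in J$. By Lemma~\ref{lem:search}, with probability at least $\beta/4$ a trial records a set $V$ with last element $j$ and $|\theta_V^*|\ge\theta$. All $R$ trials fail to do so with probability at most $e^{-R\beta/4}$. On $\mathcal E$, such a set puts $j$ in $\hat S$. A union bound over $J$ finishes the proof.
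\end{proof}

\subsection{Proofs for Section~\ref{sec:visible}}

Given an ordering of the columns, write $U\prec V$ if the last element of the symmetric difference of $U$ and $V$ belongs to $V$. This is a total order on subsets. If $j$ is last in $S$, every subset of $S$ that contains $j$ lies above every subset that does not.

\begin{proof}[Proof of Proposition~\ref{prop:visible}(a)]
Fix an essential $j$, and an ordering of $S$ in which $j$ is last.

\emph{Step 1 (choice of $V$).} For some rational $t_0$, the function $F(x_S)=M((-\infty,t_0]\mid x_S)$ is not almost everywhere free of $x_j$. Let $F=\sum_{U\subseteq S}F_U$ be its Hoeffding decomposition under $\nu^S$. Each $F_U$ is bounded, depends only on $x_U$, and has $\nu$-mean zero in each of those coordinates. Let $V$ be the largest set under $\prec$ with $F_V\ne0$ in $L_2(\nu^S)$. Some nonzero component involves $j$, so $j\in V$.

The centred indicators of rational half-lines span a dense subspace of the mean-zero functions in $L_2(\nu)$. Hence there are rational thresholds $t_a$, $a\in V$, such that
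\[
\iota=\int F_V\prod_{a\in V}g_a(x_a)\,d\nu^V\ne0 .
\]

\emph{Step 2 (no cancellation).} Take any ordering of $[p]$ that extends the chosen one on $S$. Write the law $P$ of $X$ as the composition of its successive conditional laws. For $a\in S$, choose versions that have a density $p_a$ for every past. Let $P^g$ be the signed measure obtained by replacing the conditional law of each $a\in V$ by $g_a\,d\nu$. We claim that $\int F\,dP^g=\iota$.

The marginal of $|P^g|$ on $x_S$ is absolutely continuous with respect to $\nu^S$. So the components with $U\succ V$ contribute zero. For $U\prec V$, let $a\in V\setminus U$ be the last element at which the two sets differ, and integrate $F_U$ from the last column backwards. A column after $a$ lies in both sets or in neither. In the first case it is integrated against a measure that does not depend on the past. In the second case the integrand does not involve it and is left unchanged. On reaching $a$ the integrand is thus free of $x_a$, and $\int g_a\,d\nu=0$ makes the integral vanish. For $U=V$ the same computation gives $\iota$.

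\emph{Step 3 (the error from clipping).} Put $e_{a,\delta}=\int(1-p_a/\delta)_+\,d\nu$, a function of the past with values in $[0,1]$. Assumption~\ref{ass:overlap} and Jensen's inequality give $\E e_{a,\delta}\le\epsilon(\delta)$. Averaging over the $\tilde X_a$ shows that $(2/\delta)^{|V|}\theta_V$ is the integral of $F$ when the conditional law of each $a\in V$ is replaced by the signed density
\[
K_a=g_a\min\{1,p_a/\delta\}-p_a\int g_a\min\{1,p_a/\delta\}\,d\nu .
\]
In $L_1(\nu)$ we have $\|K_a\|\le2$ and, since $\int g_a\,d\nu=0$, also $\|K_a-g_a\|\le2e_{a,\delta}$.

List $V$ in order as $a_1,a_2,\dots$. Let $P_i$ be $P$ with the conditional laws of $a_1,\dots,a_i$ replaced by $\nu$. Changing $K_{a_i}$ to $g_{a_i}$ for $i=1,2,\dots$ in turn gives
\begin{equation}\label{eq:clip}
\big|(2/\delta)^{|V|}\theta_V-\iota\big|\le2^k\sum_{i\le|V|}\E_{P_{i-1}}e_{a_i,\delta}.
\end{equation}

\emph{Step 4 (uniformity in the design).} Let $\rho_i(t)$ be the supremum of $\E_{P_i}h$ over all $0\le h\le1$ with $\E_Ph\le t$, all $p$, all orderings as above and all designs with modulus $\epsilon$. Then $\rho_0(t)\le t$. For any $\tau>0$ we have $1\le p_{a_i}/\tau+(1-p_{a_i}/\tau)_+$, and therefore
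\[
\rho_i(t)\le\rho_{i-1}(t)/\tau+\rho_{i-1}(\epsilon(\tau)).
\]
Letting $t\to0$ and then $\tau\to0$ shows, by induction, that $\rho_i(t)\to0$ as $t\to0$. So the right side of \eqref{eq:clip} is at most $|\iota|/2$ for some $\delta$ that is the reciprocal of an integer and depends only on $k$, $\epsilon$ and $\iota$.

Then $|\theta_V|\ge(\delta/2)^k|\iota|/2$. The same bound holds for $\theta_V^*$, because moving $j$ to the end preserves the ordering of $S$. The probe has this ordering of $S$, this $\delta$ and these at most $k+1$ thresholds with a positive probability that does not depend on $p$ or on the design. Take minima over the essential $j$.
\end{proof}

For binary covariates we need a quantitative version that tolerates an inexact model. For $|\mu_a|\le1-\delta$ define
\begin{equation}\label{eq:binscore}
\sigma_a=\frac{\delta X_a}{1+\mu_aX_a}=\frac{\delta(X_a-\mu_a)}{1-\mu_a^2}.
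\end{equation}
Then $|\sigma_a|\le1$ and $\sigma_aX_a=\delta-\mu_a\sigma_a$.

\begin{lemma}[Signal for binary covariates]\label{lem:binary}
Let $|S|\le k$, let $j$ be last in $S$, and let $f:\pmo^S\to[-1,1]$. For $a\in S$, let $\mu_a$ be a random variable with $|\mu_a|\le1-\delta$. Suppose that
\begin{equation}\label{eq:local}
\big|\E[\sigma_a\mu_a^i\,\chi_U(X)\chi_V(\sigma)]\big|\le\gamma'
\end{equation}
for all $a\in S$, $i\in\{0,1\}$, and $U,V\subseteq S$ whose elements precede $a$. Then
\[
\max_{j\in V\subseteq S}\big|\E[f(X_S)\chi_V(\sigma)]\big|\ge3c_0\kappa_j-k2^k\gamma' .
\]
\end{lemma}
\begin{proof}
Let $N(V,U)=\E[\chi_U(X)\chi_V(\sigma)]\in[-1,1]$, and let $a$ be the last element of $U\cup V$. If $a\in U\cap V$, the identity for $\sigma_aX_a$ gives $|N(V,U)-\delta N(V\setminus a,U\setminus a)|\le\gamma'$. If $a\in V\setminus U$, then $|N(V,U)|\le\gamma'$. Consequently $|N(V,V)-\delta^{|V|}|\le k\gamma'$, and $|N(V,U)|\le k\gamma'$ for $U\prec V$.

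Write $f=\sum_U\hat f(U)\chi_U$, with $|\hat f(U)|\le1$. Let $d$ be the maximum in the statement plus $k2^k\gamma'$. For $V\ni j$,
\[
\delta^k|\hat f(V)|\le d+\sum_{U\succ V}|\hat f(U)|,
\]
and every $U$ in this sum contains $j$. Going down from the largest set, each step multiplies the right side by at most $1+\delta^{-k}$. Hence $\sum_{V\ni j}|\hat f(V)|\le(1+\delta^{-k})^{2^k}d=d/(3c_0)$. The left side is at least $\kappa_j$, because it bounds the uniform distance from $f$ to a function that ignores $x_j$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:visible}(b)]
With probability at least $1/k$, the ordering puts $j$ last in $S$. For $a\in S$ take $\mu_a=\E[X_a\mid X_{<a}]$. Then $p_a(x)=1+\mu_ax\ge\delta$, so $w_a(X_a)=\sigma_a$, and $w_a(\tilde X_a)$ has conditional mean zero. Thus $\theta_V=2^{-|V|}\E[f\chi_V(\sigma)]$ for $V\subseteq S$, and Lemma~\ref{lem:binary} applies with $\gamma'=0$.

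For $V\ni j$, the quantity $N(V,U)$ equals $\delta N(V\setminus j,U\setminus j)$ if $j\in U$ and zero otherwise. This remains true when $j$ is moved to the end, so $\theta_V^*=\theta_V$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $\theta_0$ and $\beta$ from Proposition~\ref{prop:visible}(a), and $R_0=\lceil4\beta^{-1}\log(k/\alpha)\rceil$. Variables in $S$ are $(\theta,\beta)$-visible for every $\theta\le\theta_0$, and variables outside $S$ are null. The vote solves $\cT(k,p,Ln,\theta)$ by Proposition~\ref{prop:vote}. Theorem~\ref{thm:finite}(ii) with $J=S$ gives the probability bound.

The procedure uses $RLn+n'$ rows and at most $LRQ$ passes, where $Q=O((Ln)^{2k+1})$ by \eqref{eq:constants}. Building a table takes $O(Lnp)$ operations, and checking a recorded set takes $O(n'p)$. Finally, $L$ can be constant when $g\ge c\log p$, and polylogarithmic when $g\ge1/\mathrm{polylog}(p)$.
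\end{proof}

\subsection{Proof of Remark~\ref{rem:gauss}}\label{app:gauss}
We convert a table from $\cT(k,m,n,\theta)$ by a kernel of the type used by \citet{mawu}. Multiply each covariate by the absolute value of an independent standard normal. Let $h$ be the density of the equal mixture of $N(a,1)$ and $N(-a,1)$, and let $v(t)$ be $\tanh(at)/\theta$ clipped to $[-1,1]$. Replace $y$ by a draw from $h(t)(1+yv(t))$, which is a density because $v$ is odd.

Given $\chi=\chi_{S^*}(x)$, the new response has density $h(t)(1+\chi\theta v(t))$. For $|t|\le\theta/a$ this equals $h(t)(1+\chi\tanh(at))$, the density of $N(a\chi,1)$. The total variation error per row is thus at most $2e^{-(\theta/a-a)^2/2}\le1/(4n)$, and the success probability drops by at most $\frac14$. \qed

\subsection{Proof for Section~\ref{sec:unknown}}

\begin{proof}[Proof of Theorem~\ref{thm:unknown}]
Steps 1--4 calibrate one ordering, which we relabel as $1,\dots,p$. Give each row its own supply of coins, independent of $(X,Y)$. A \emph{model} is a sequence $\mu_j\in[-1+\delta,1-\delta]$, where $\mu_j$ is a function of $X_{<j}$ and the coins. It defines scores $\sigma_j$ by \eqref{eq:binscore}. The signs $b_j$ have mean $\sigma_j$ and are drawn with new coins, one for each $j$. The sign $Z$ has mean $Y$. Put $\gamma'=\min\{\gamma,\theta/(k2^k)\}$.

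\emph{Step 1 (a model can be improved only so often).} A \emph{direction} is a sequence $h_j\in[-1,1]$ of functions of $X_{<j}$ and the coins. Its advantage is $\sum_j\E[\sigma_jh_j]$. Let $\bar\mu_j=\E[X_j\mid X_{<j}]$, which lies in $[-1+\delta,1-\delta]$, and let $c_j=\delta/(1-\mu_j^2)\in(0,1]$. The advantage equals $\sum_j\E[c_jh_j(\bar\mu_j-\mu_j)]$.

Suppose it is at least $\lambda=\gamma'/4$. Replace $\mu_j$ by $\mu_j+(\lambda/p)c_jh_j$, clipped to $[-1+\delta,1-\delta]$. Then $\sum_j\E(\mu_j-\bar\mu_j)^2$ falls by at least $2\lambda^2/p-\lambda^2/p$. Starting from $\mu=0$ this sum is at most $p$, so at most $p^2/\lambda^2$ such updates are possible.

\emph{Step 2 (a test gives a direction).} Let $G:\pmo^p\to[-1,1]$ be fixed, and let $\zeta$ be a uniform sign vector made from new coins. Put
\[
h_j=\tfrac12\big(G(b_{<j},1,\zeta_{>j})-G(b_{<j},-1,\zeta_{>j})\big).
\]
This is a direction, and $\E G(b_{\le j},\zeta_{>j})-\E G(b_{<j},\zeta_{\ge j})=\E[b_jh_j]=\E[\sigma_jh_j]$. Summing over $j$ shows that its advantage is $\adv(G)$.

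\emph{Step 3 (calibration).} Fix a grid in $[-1,1]$ of mesh at most $\min\{\theta,1/(4n)\}$ and of size $O(n+1/\theta)$. Call a set $S'$ with $|S'|\le k$ \emph{settled} for the current model if two conditions hold.
\begin{enumerate}
\item[(A)] The inequalities \eqref{eq:local} hold for $S'$.
\item[(B)] For every nonempty $V\subseteq S'$, every $u$, and every grid-valued $f'$ on $\pmo^{S'}$, we have $\E\,\adv(G_{V,u})\le\gamma'$. Here $G_{V,u}$ is generated from rows in which $Z$ has conditional mean $f'(X_{S'})$.
\end{enumerate}
The rows in (B) can be simulated from unlabelled rows. Each $S'$ involves $\tO(1)$ conditions. If (A) fails at $a$, the direction whose only nonzero entry is $h_a=\pm\mu_a^i\chi_U(X)\chi_V(\sigma)$ has advantage above $\gamma'$ for one choice of sign. If (B) fails, a draw of $G_{V,u}$ has advantage at least $\gamma'/2$ with probability at least $\gamma'/4$, because its advantage never exceeds 2.

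A round of calibration begins with a list of sets. In setting (a) the list has all sets of size at most $k$. In setting (b) it has $\tO(1)$ fresh draws from $\Lambda$. For each listed set, form all directions of type (A) and $\tO(1)$ independent draws of each function in (B); different sets may share the same unlabelled rows. Estimate all their advantages to within $\gamma'/8$ from fresh rows. If some estimate is at least $3\gamma'/8$, update the model along the corresponding direction. Otherwise stop. We allow at most $p^2/\lambda^2+1$ rounds.

Fix a constant $\eta>0$. By Hoeffding's inequality and union bounds over rounds and candidates, $\tO(1)$ rows and draws per round ensure that the following all hold with probability at least $1-\eta$.
\begin{itemize}
\item All estimates have the stated accuracy.
\item Every round whose list contains an unsettled set has a candidate of advantage at least $\gamma'/2$.
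\item In (b), every round in which the unsettled sets have $\Lambda$-mass above $\eta$ lists one of them.
\end{itemize}
On this event each update has advantage at least $\lambda$, so by Step 1 calibration stops within the allowed rounds. When it stops, all listed sets are settled. In both settings, the true $S$ is therefore settled except with probability $2\eta$.

\emph{Step 4 (cost).} Each chosen function $G$ is stored together with all the signs and coins that generated it. To evaluate the model on a new row, replay the updates in order: from the current $\mu$ compute $b$, then $h$, then the next $\mu$. No other row has to be evaluated. An update takes at most $8p$ calls, so a row takes $\tO(p^3)$. There are $\tO(p^2)$ rounds of $\tO(1)$ rows, which gives $\tO(p^5)$ calls. Estimating the advantages takes $\tO(1)$ further calls per listed set and round, which adds $\tO(p^{k+2})$ in (a).

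\emph{Step 5 (search).} Draw $R=\lceil8k\log(3k/\alpha)\rceil$ independent uniform orderings, and calibrate each with $\eta=\alpha/(6R)$. Then $S$ is settled for all $R$ models except with probability $\alpha/3$. For each model, run Algorithm~\ref{alg:search} on $n$ fresh labelled rows. Let $J$ be the union of all recorded sets, so that $|J|\le kRQ$.

Consider a model for which $S$ is settled and whose ordering puts $j$ last in $S$. Lemma~\ref{lem:binary} gives $V$ with $j\in V\subseteq S$ and $|\E f\chi_V(\sigma)|\ge3\theta-\theta=2\theta$. Round $f$ to a grid-valued $f'$; the corresponding signal is at least $\theta$ in absolute value. By (B) and Lemma~\ref{lem:search}, rows generated from $f'$ would lead to $V$ being recorded with probability at least $\frac14$. Since $Z$ is a sign, its conditional law is determined by its mean. The real rows are thus within total variation $n\|f-f'\|_\infty/2\le\frac18$ of those rows, and $V$ is recorded with probability at least $\frac18$.

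Each ordering puts $j$ last with probability at least $1/k$. So the probability that $S$ is settled for all models and $j\notin J$ is at most $(1-\frac1{8k})^R\le\alpha/(3k)$. Hence $S\subseteq J$ with probability at least $1-2\alpha/3$.

\emph{Step 6 (pruning).} For $A\subseteq J$ with $|A|\le k$, let $r(A)$ be the least mean squared error of a $[-1,1]$-valued predictor of $Y$ from $X_A$. If $A\supseteq S$ then $r(A)=r(S)$, and otherwise $r(A)\ge r(S)+\kappa^2$. The empirical error of such a predictor is a combination, with bounded coefficients, of at most $2^{k+1}+1$ bounded averages that do not depend on the predictor. By Hoeffding's inequality, $O(\kappa^{-4}\log(2+|J|))=O(\kappa^{-4}\log(2n))$ fresh labelled rows estimate every $r(A)$ to within $\kappa^2/5$, except with probability $\alpha/3$.

Return the intersection of all $A$ whose estimate is within $\kappa^2/2$ of the smallest. If $S\subseteq J$ and the estimates are accurate, these sets are exactly those that contain $S$, and their intersection is $S$.
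\end{proof}

\end{document}
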